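# Single-Pass Recovery of Many Sparse Cluster Centers When the Noise Is Too Large for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse cluster centers can be estimated from fewer samples than there are dimensions. The known single-pass guarantee, however, needs the noise level to vanish like $1/\sqrt{\log K}$ as the number of clusters $K$ grows. We ask whether sparsity also removes this restriction. For separated $s$-sparse unit centers in $d$ dimensions, the answer depends on the number $h\le s$ of coordinates that carry most of a center's norm. At a fixed noise level, the sample complexity is polynomial in $K$ exactly when $h=O(\log K/\log\log K)$. For centers with power-law entries, a polynomial-time single-pass algorithm reaches any accuracy $\epsilon$ from $O(K^3s\log d/\epsilon^2)$ samples, without initial centers. The exponent 3 is optimal, already for 2-sparse centers.

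## 1. Introduction

Estimating cluster centers is difficult when the dimensionality exceeds the number of data points. Yi et al. (2014) showed that sparsity helps. For a mixture of $K$ spherical Gaussians with $s$-sparse unit centers, their single-pass algorithm needs $O(s\log d)$ samples. It assigns each point greedily to a current center and thresholds the resulting averages. Their guarantee requires good initial centers, stops at a residual error, and assumes

$$\sigma\sqrt{5\ln(3K)}<(1-\rho)/2,\tag{1}$$

where $\sigma$ is the noise level and $\rho$ is the largest inner product between two centers.

A condition like (1) is necessary for assigning points to clusters. A point carries at most $1/(2\sigma^2)$ nats about its label. If the weights are equal and $\sigma^2\ln K\to\infty$, Fano's inequality shows that every rule mislabels almost all points, even if it knows the centers. For general centers, such a condition is also necessary for estimating them from polynomially many samples (Regev & Vijayaraghavan, 2017). This leaves the following question:

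*Can sparse centers be recovered from polynomially many samples when the noise is too large for the points to be clustered?*

We show that they can, in any ambient dimension, as long as each center has most of its norm on $O(\log K/\log\log K)$ coordinates. At a fixed noise level, this limit is sharp. Different centers may use different coordinates, and their supports may overlap arbitrarily. The result covers centers with power-law entries, which arise in the document collections that motivated Yi et al.

We also determine the cost of the additional noise. With labels, the sample size is linear in $K$, up to logarithms. Without labels, it is $K^{3+o(1)}$ for power-law centers throughout the range $1/\ln K\ll\sigma^2\le K^{o(1)}$.

Section 2 discusses earlier work. Section 3 describes the algorithm, Section 4 states the upper and lower bounds, and Section 5 concludes. The study is theoretical, and all proofs are in the appendices.

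## 2. Related work

**Clustering with sparse centers.** Azizyan et al. (2013) and Löffler et al. (2022) study the statistical and computational cost of sparse clustering, mainly for two clusters. Mazumdar & Pal (2022) recover the supports of sparse centers from averages of products $\prod_{i\in B}c_i^2$ over sets of size up to $\log_2K+1$. For fixed $K$, their sample size is logarithmic in $d$. We use the same products, but only over sets of size at most $h$.

**Gaussian mixtures with many components.** Regev & Vijayaraghavan (2017) identified $\sigma\sqrt{\log K}$ as the separation needed for polynomial sample complexity. At that separation, about $Kd/\epsilon^2$ samples suffice for small $\epsilon$ (Kwon & Caramanis, 2020). Slightly larger separation allows polynomial time (Liu & Li, 2022).

Below the threshold, the closest result is that of Qiao et al. (2022), whose algorithm is polynomial in dimension $d=O(\log K/\log\log K)$. They allow unbounded centers, which we do not. For separated unit centers, we replace their restriction on $d$ by the same restriction on $h$, and we find the optimal power of $K$. Other approaches below the threshold need non-degenerate centers (Hsu & Kakade, 2013; Anderson et al., 2014), need non-Gaussian noise (Kalavasis et al., 2026), or estimate only the density (Diakonikolas & Kane, 2025).

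**Techniques.** The doubling batches come from Yi et al. We remove noise with Hermite polynomials, as Wu & Yang (2020) do, and screen supports with the Apriori search of Agrawal & Srikant (1994). Interpolating values and gradients by localized kernels is familiar from super-resolution (Candès & Fernandez-Granda, 2014). Regev & Vijayaraghavan use diagonal dominance to refine good initial centers, and moment matching for lower bounds. Exploiting the fact that a small support has few subsets is familiar from population recovery (De et al., 2016).

## 3. Center Recovery as Iteratively Corrected Averaging

Each data point is $c_k+g$, where $k$ has probability $\mu_k\ge\mu_0$ and $g\sim N(0,\sigma^2I_d)$ is independent of $k$. The centers $c_1,\dots,c_K$ are $s$-sparse unit vectors in dimension $d\ge2$, with $c_i^\top c_j\le\rho<1$ for $i\ne j$. They are therefore at least $\delta=\sqrt{2(1-\rho)}$ apart. Put $r=\delta/40$.

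Let $H_h$ keep the $h$ entries of largest magnitude. We say the centers have **head size** $h$ if

$$\|c_k-H_hc_k\|\le r\quad\text{for all }k.$$

One can always take $h=s$. If the $j$-th largest magnitude in each center is $O(j^{-p})$ with $p>1/2$, or if the centers have bounded $\ell_1$ norm, then $h$ is a constant independent of $s$, $d$ and $K$.

The algorithm estimates local averages of the noiseless centers. Each average is contaminated by distant centers, and the estimates from one batch are used to cancel this contamination in the next. We use the constants

$$\tau=r/\sqrt h,\qquad m=\lceil2hr^{-2}\ln(1/r)\rceil,\qquad L=m+2h+1,\qquad\Lambda=r^{-5h}.$$

**Removing the noise.** For a polynomial $P$, let $\tilde P=\exp(-\frac{\sigma^2}{2}\sum_i\partial_i^2)P$. Then $\mathbb E\tilde P(c+g)=P(c)$. Given several groups of data points, the *estimate of $P$* is the median of the group averages of $\tilde P$. It approximates $\sum_k\mu_kP(c_k)$.

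**Local averages.** The *probes* are

$$\mathcal N=\{y\in\tau\mathbb Z^d:\|y\|\le1,\ \|y\|_0\le h\}.$$

Each probe has a kernel

$$\kappa_y=\phi_y^m\,q_{\operatorname{supp}y},\qquad \phi_y(x)=\frac{3-\|y\|^2+2y^\top x}{4},\qquad q_B(x)=\prod_{i\in B}(x_i/\tau)^2.$$

For a unit vector $x$, we have $\phi_y(x)=1-\|x-y\|^2/4$, so the first factor localizes near $y$. The second factor makes $\sum_y\kappa_y(x)$ bounded independently of $d$.

A unit vector $a$ is *admissible* if $\|a-H_ha\|\le2r$. Rounding the entries of $H_ha$ toward zero gives a probe $y(a)$ with

$$\|a-y(a)\|\le3r,\qquad |a_i|\ge\tau\ \text{ for }i\in\operatorname{supp}y(a).\tag{2}$$

**Correction.** A set $A$ is *valid* if it consists of at most $K$ admissible vectors, pairwise at least $14r$ apart. The *jet* of a function at a point is its value and gradient there. Let $\Phi_{y,u}(x)=(u^\top x)\kappa_y(x)$. Given a valid $A$, let $I_{y,u}$ be the polynomial of the form

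$$\sum_{a\in A}l_a\kappa_{y(a)},\qquad l_a\text{ affine},\tag{3}$$

whose jet at $a\in A$ equals that of $\Phi_{y,u}$ if $\|a-y\|\ge10r$, and is zero otherwise. Lemma 2 shows that this linear system has a unique solution. The corrected feature is

$$F_{y,u}=\Phi_{y,u}-I_{y,u},$$

which is linear in $u$. Finally, for a failure probability $\alpha$, set

$$V=2(h+3)\Lambda^3(L+1)(1+L\sigma^2)^L,\qquad J=\lceil8\ln(3d|\mathcal N|/\alpha)\rceil.$$

---

**Algorithm 1** Iteratively Corrected Averaging

**Input:** $K,s,h,\rho,\sigma,\mu_0,\alpha$, and a stream of $n$ points.

1. *Screen the supports.* Retain the empty set. For $j=1,\dots,h$, read $J$ groups of $\lceil64V/\mu_0^2\rceil$ new points. Retain a set $B$ of size $j$ if it contains a retained set of size $j-1$ and the estimate of $q_B$ is at least $\mu_0/2$.
2. Let $\mathcal N'$ be the probes with retained supports. Let $A_0=\emptyset$, and let $T$ be the largest integer with $2^T(2J+16)\le n/2$.
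3. For $t=1,\dots,T$:
   - Build the features from $A_{t-1}$. Read $J+8(T-t)$ groups of $2^t$ new points.
   - For each $y\in\mathcal N'$, let $z_y$ be the vector of estimates of $F_{y,e_1},\dots,F_{y,e_d}$. Set $\hat v_y=H_sz_y$. If $\hat v_y\ne0$, form the candidate $a_y=\hat v_y/\|\hat v_y\|$.
   - Scan the admissible candidates in decreasing order of $\|\hat v_y\|$. Accept each one that is at least $14r$ from all those already accepted, stopping at $K$. Call the accepted set $A_t$.

**Return** $A_T$.

---

## 4. Main Theoretical Results

We measure the error of $K$ estimates by

$$\Delta=\min_{\text{permutations }\pi}\ \max_k\|\hat c_{\pi(k)}-c_k\|.$$

Throughout, $c$ and $C$ are positive constants that depend only on $\rho$.

**Theorem 1.** *Let $\sigma>0$ and $\epsilon,\alpha\in(0,1)$. If*

$$n\ge(2+\sigma^2h)^{Ch}\,\frac{Ks\ln(d/\alpha)}{\mu_0^2\epsilon^2},\tag{4}$$

*then, with probability at least $1-\alpha$, Algorithm 1 returns $K$ vectors with $\Delta\le\epsilon$. It reads each point at most once and uses $\mathrm{poly}(n,d)$ arithmetic operations.*

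For the lower bounds, fix $\rho\in(0,1)$, take equal weights, and assume $d\ge2K$ and $2\le h\le s\le\sqrt d$. Let $n^*(\epsilon)$ be the least sample size at which some estimator achieves $\Delta\le\epsilon$ with probability $2/3$ for every such mixture. The estimator knows all parameters except the centers, and its time and memory are unrestricted.

**Theorem 2.** *Let $K\to\infty$ with $\sigma^2\ln K\to\infty$.*

*(a) $n^*(1/2)\ge K^{3-o(1)}$.*

*(b) If $s\ge3$ and $\epsilon\le K^{-1/2}/10$, then $n^*(\epsilon)\ge K^{3-o(1)}\,s\ln d/\epsilon^2$.*

**Theorem 3.** *Let $\ell=\min\{h,\lfloor\log_2K\rfloor\}$. If $\ell\ge C$ and $\sigma^2\ell\ge C$, then $n^*(\delta/3)\ge(\sigma^2\ell)^{c\ell}$.*

Taking $\mu_0=1/K$ in (4) and noting that $\delta/3<1/2$ gives the following corollary.

**Corollary 1.** *Let $K\to\infty$.*

*(i) Suppose that $\sigma$ is fixed and $s\ln d\le K^{O(1)}$. Then $n^*(\delta/3)\le K^{O(1)}$ if and only if $h=O(\ln K/\ln\ln K)$.*

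*(ii) Suppose that $\sigma^2\ln K\to\infty$ and $h\ln(2+\sigma^2h)=o(\ln K)$. If $s\ln d=K^{o(1)}$, then $n^*(\delta/3)=K^{3+o(1)}$. For every $s\ge3$ and $\epsilon\le K^{-1/2}/10$,*

$$n^*(\epsilon)=K^{3+o(1)}\,\frac{s\ln d}{\epsilon^2}.$$

**Remark.** First, the third power of $K$ has a simple source. One center contributes about $1/K$ to a moment, and detecting this takes $K^2$ samples. A center may also share its coordinates with all the other centers. Their $K-1$ contributions must then be subtracted, and each is known only to within $n^{-1/2}$. The combined error $\sqrt{K/n}$ falls below $1/K$ only when $n\ge K^3$. Theorem 2 shows that no estimator avoids this cost.

Second, Theorem 1 needs neither initial centers nor condition (1), and it leaves no residual error. It does need the exact value of $\sigma$, and its constants are far too large for practical use. For flat centers with large $s$, small noise and a good initialization, the guarantee of Yi et al. remains the useful one.

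## 5. Conclusions

Sparse centers can be recovered in one pass at noise levels where almost no point can be labeled correctly. The head size decides whether polynomially many samples suffice, and for small head size the optimal dependence on $K$ is cubic. We have not determined the exponent of $K$ in the window $\sigma^2\asymp1/\ln K$. It is also open whether $s\ln d$ must multiply $K^3$ at constant accuracy.

## A. Proof of Theorem 1

We track the noiseless $k$-means cost

$$Q(A)=\sum_k\mu_k\operatorname{dist}(c_k,A)^2,$$

where the distance to the empty set is 2. We show that each batch divides $Q$ by four, up to sampling error. Every $A_t$ is valid by construction.

Put $\lambda=\Lambda e^{-25mr^2}$ and $\omega=e^{-3mr^2}$. Since $r\le1/20$, we have $2h/r\le m\le hr^{-3}$. Hence

$$3\cdot10^4m^3\Lambda^2/r\le r^{-25h}\le e^{19mr^2},$$

which gives

$$3\cdot10^4\,m^3\Lambda\lambda\le r\omega^2.\tag{5}$$

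For a real unit vector $x_0$, let $U(x_0)$ be the ball of radius $1/m$ around it in $\mathbb C^d$. Define the jet norm

$$\|P\|_{x_0}=|P(x_0)|+\|\nabla P(x_0)\|/m.$$

It is submultiplicative. By Cauchy's estimate, it is at most $2\sup_{U(x_0)}|P|$.

**Lemma 1.** *At most $\Lambda$ probes have any given support. For $x\in U(x_0)$,*

$$\sum_{|B|\le h}|q_B(x)|\le\Lambda,\qquad\sum_y|\kappa_y(x)|\le\Lambda,\qquad\sum_{y:\|y-x_0\|\ge10r}|\kappa_y(x)|\le\lambda.$$

*Proof.* The integer vector $y/\tau$ has $\ell_1$ norm at most $h/r$. A given support therefore carries at most $2^h\binom{\lfloor h/r\rfloor+h}{h}\le(6/r)^h$ probes. Since $\|x\|\le1+1/m$ and $m\ge4h$,

$$\sum_{|B|\le h}|q_B(x)|\le\sum_{j\le h}\frac{(h\|x\|^2/r^2)^j}{j!}\le e^{1/2}(e/r^2)^h.$$

Also,

$$|\phi_y(x)|^m\le\left(\phi_y(x_0)+\tfrac1{2m}\right)^m\le e^{1/2}e^{-m\|y-x_0\|^2/4}.$$

Multiply these bounds and use $e(6e/r^3)^h\le\Lambda$. ∎

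**Lemma 2.** *Let $A$ be valid. Any prescribed jets on $A$ are matched by a unique polynomial of the form (3). Moreover, for any vectors $u_y$ with $\|u_y\|\le1$, the polynomial $I=\sum_{y\in\mathcal N}I_{y,u_y}=\sum_al_a\kappa_{y(a)}$ satisfies*

$$\|l_a\|_a\le24\lambda/\omega,\qquad |I|\le72m\Lambda\lambda/\omega\ \text{ on every }U(x_0).$$

*Proof.* Consider the linear map from $(l_a)_{a\in A}$ to the jets of (3) on $A$. Give both spaces the maximum over $a$ of the jet norms. Write the map as $D+O$, where $D$ multiplies the jet of $l_a$ at $a$ by that of $\kappa_{y(a)}$.

By (2), $\kappa_{y(a)}(a)\ge(1-9r^2/4)^m\ge\omega$, and

$$\|\nabla\ln\kappa_{y(a)}(a)\|\le\frac{m}{2\phi_{y(a)}(a)}+\frac{2\sqrt h}{\tau}\le2m.$$

Thus $\|1/\kappa_{y(a)}\|_a\le3/\omega$, and $\|D^{-1}\|\le3/\omega$.

On every $U(x_0)$ we have $|l_a|\le3m\|l_a\|_a$. The probes $y(a)$ are distinct, and $\|y(a')-a\|\ge11r$ for $a'\ne a$. Lemma 1 therefore gives $\|O\|\le6m\lambda$. By (5), $\|D^{-1}O\|\le1/2$. So $D+O$ has an inverse of norm at most $6/\omega$.

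The jet of $I$ at $a$ is that of $\sum_{y:\|y-a\|\ge10r}\Phi_{y,u_y}$. This sum is bounded by $2\lambda$ on $U(a)$, so its jet norm is at most $4\lambda$. This proves the first bound, and Lemma 1 gives the second. ∎

We next bound the bias. Fix a valid $A$. Let $x_k$ be the point of $A$ within $1/m$ of $c_k$ if there is one, and let $x_k=c_k$ otherwise.

For each probe $y$, at most one index $k$ has $\|x_k-y\|<10r$. Define the target $v_y=\mu_k\kappa_y(c_k)c_k$ for this index, and $v_y=0$ if there is none. Define the bias vector $b_y$ by

$$u^\top(v_y+b_y)=\sum_k\mu_kF_{y,u}(c_k)\quad\text{for all }u.$$

**Lemma 3.** $\sum_y\|b_y\|\le74m^3\Lambda\lambda\,Q(A)/\omega$.

*Proof.* Choose unit vectors $u_y$ with $u_y^\top b_y=\|b_y\|$, and let $I$ be as in Lemma 2. Then

$$\sum_y\|b_y\|=\sum_k\mu_kR_k(c_k),\qquad R_k=\sum_{y:\|y-x_k\|\ge10r}\Phi_{y,u_y}-I.$$

Lemmas 1 and 2 give $|R_k|\le\Gamma:=74m\Lambda\lambda/\omega$ on $U(x_k)$.

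If $x_k\in A$, then $R_k$ has zero jet at $x_k$. The Schwarz lemma, applied on the complex line through $x_k$ and $c_k$, gives

$$|R_k(c_k)|\le\Gamma m^2\operatorname{dist}(c_k,A)^2.$$

Otherwise $x_k=c_k$ and $\operatorname{dist}(c_k,A)>1/m$, so the same bound holds. ∎

The next lemma bounds the variance. A single feature can have variance of order $K$, but any $K$ features together still have total variance of order $K$.

**Lemma 4.** *For a data point $x$, let $V_y=\max_i\mathbb E\tilde F_{y,e_i}(x)^2$. Then $\sum_{y\in Y}V_y\le KV$ whenever $|Y|\le K$. Also, $\mathbb E\tilde q_B(x)^2\le V$ for $|B|\le h$.*

*Proof.* Write a polynomial of degree at most $L$ as $P=\sum_jP_j$, where $P_j(x)=\langle Z_j,x^{\otimes j}\rangle$ and $Z_j$ is a symmetric tensor. Put

$$|P|_1=\sum_j\|Z_j\|_F,\qquad |P|_2^2=\sum_j\|Z_j\|_F^2.$$

The norm $|\cdot|_1$ is submultiplicative and dominates $|\cdot|_2$. Distinct monomials are orthogonal for $|\cdot|_2$.

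For a unit vector $c$, orthogonality of Hermite polynomials gives

$$\mathbb E\tilde P_j(c+g)^2=\sum_i\frac{\sigma^{2i}}{i!}\|\nabla^iP_j(c)\|_F^2\le\|Z_j\|_F^2\sum_i\binom ji(j\sigma^2)^i.$$

Consequently,

$$\mathbb E\tilde P(x)^2\le(L+1)(1+L\sigma^2)^L|P|_2^2.\tag{6}$$

We have $|\phi_y|_1\le1$. For $|B|=j\le h$,

$$|q_B|_1=\tau^{-2j}\sqrt{2^j/(2j)!}\le\tau^{-2j}/j!\le\Lambda.$$

This proves the claim about $q_B$. It also gives $|\kappa_y|_1\le\Lambda$ and $|\Phi_{y,e_i}|_2\le\Lambda$.

For $I$ as in Lemma 2, (5) gives $|l_a|_1\le2m\|l_a\|_a\le1$. A monomial occurs in $l_a\kappa_{y(a)}$ only if its variables are exactly those of $\operatorname{supp}y(a)$, possibly with one more. Each monomial therefore occurs for at most $(h+2)\Lambda$ points $a$. Applying Cauchy–Schwarz to each coefficient,

$$|I|_2^2\le(h+2)\Lambda\sum_a|l_a\kappa_{y(a)}|_2^2\le(h+2)\Lambda^3K.$$

Now take $u_y=\pm e_{i(y)}$ with independent uniform signs, where $i(y)$ attains $V_y$. Averaging over the signs gives

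$$\sum_y|I_{y,e_{i(y)}}|_2^2\le(h+2)\Lambda^3K.$$

Apply (6) with $|F|_2^2\le2|\Phi|_2^2+2|I|_2^2$. ∎

**Lemma 5.** *Suppose $\mathcal N'$ contains every $y_k:=y(c_k)$. Let $A'$ be the result of the scan, and put $\xi_y=\|\hat v_y-v_y\|$. There is a map $\pi:[K]\to\mathcal N'$, taking each value at most three times, such that*

$$\mu_k\operatorname{dist}(c_k,A')\le4\xi_{\pi(k)}/(r\omega).$$

*Proof.* Each $v_y$ is a nonnegative multiple of some center $c$. For that center, the triangle inequality gives

$$\max\{\|v_y\|,\|\hat v_y\|\}\,\|a_y-c\|\le2\xi_y.\tag{7}$$

By (2), $v_{y_k}$ is a multiple of $c_k$ of norm at least $\omega\mu_k$. We divide the indices into three classes and define $\pi$ injectively on each.

*Class 1: $\xi_{y_k}\ge r\omega\mu_k/2$.* Take $\pi(k)=y_k$, and use that all distances are at most 2.

For every other $k$, we have $\|\hat v_{y_k}\|\ge\omega\mu_k/2$, and (7) gives $\|a_{y_k}-c_k\|\le r$. In particular, $a_{y_k}$ is admissible.

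*Class 2: the remaining $k$ for which some accepted $a_y$ with $\|\hat v_y\|\ge\omega\mu_k/2$ lies within $15r$ of $c_k$.* Then $c_k$ is the unique nearest center to $a_y$. So (7) gives $\mu_k\|a_y-c_k\|\le4\xi_y/\omega$. Take $\pi(k)=y$.

*Class 3: all others, say $p$ of them.* For such a $k$, the scan stopped before reaching $y_k$. Otherwise $a_{y_k}$, or the candidate that blocked it, would place $k$ in Class 2. Hence $K$ candidates were accepted, all with $\|\hat v_y\|\ge\omega\mu_k/2$, and none is within $15r$ of $c_k$.

Each center has at most one accepted candidate at distance below $7r$, and these $p$ centers have none. So at least $p$ accepted candidates are at least $7r$ from every center. Assign them injectively to Class 3. By (7), $\xi_{\pi(k)}\ge7r\omega\mu_k/4$, which suffices. ∎

**Completing the proof.** Consider a random variable with second moment at most $v$. By the Chebyshev and Hoeffding inequalities, the median of $J'$ averages of $N$ samples each is within $2\sqrt{v/N}$ of the mean, except with probability $e^{-J'/8}$.

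Each batch is independent of the features used on it. A union bound therefore shows that, with probability at least $1-\alpha$, all screening estimates have error at most $\mu_0/4$, and in every round $t$,

$$\|z_y-v_y-b_y\|_\infty\le2\sqrt{V_y2^{-t}}\quad\text{for all }y\in\mathcal N'.$$

We work on this event.

By (2), every $B\subseteq\operatorname{supp}y_k$ has $q_B(c_k)\ge1$. All these sets are retained, so Lemma 5 applies.

Let $S=\operatorname{supp}\hat v_y\cup\operatorname{supp}v_y$. The vector $\hat v_y$ is a best $s$-sparse approximation of $(z_y)_S$. Hence

$$\xi_y\le2\|(z_y-v_y)_S\|\le2\|b_y\|+4\sqrt{2sV_y2^{-t}}.$$

If $0\le x\le2$ and $\mu x\le p+p'$ with $p,p'\ge0$, then $\mu x^2\le2p+p'x$, and so $\mu x^2\le4p+p'^2/\mu$. Apply this to Lemma 5 and sum over $k$. Lemmas 3 and 4 and inequality (5) give

$$Q(A_t)\le\frac{96}{r\omega}\sum_y\|b_y\|+W2^{-t}\le\frac14Q(A_{t-1})+W2^{-t},\qquad W=\frac{1536\,sKV}{r^2\omega^2\mu_0}.$$

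Since $Q(A_0)=4\le2W$, induction gives $Q(A_t)\le2W2^{-t}$. Therefore

$$\max_k\operatorname{dist}(c_k,A_T)^2\le\frac{Q(A_T)}{\mu_0}\le\frac{2W(8J+64)}{\mu_0n}.$$

We have $V/\omega^2\le(2+\sigma^2h)^{Ch}$. Also $|\mathcal N|\le\Lambda(d+1)^h$, so $J\le Ch\ln(d/\alpha)$. With a large enough constant in (4), every center is thus within $\min\{\epsilon,\delta/3\}$ of $A_T$. The centers are $\delta$-separated and $|A_T|\le K$, so $|A_T|=K$ and $\Delta\le\epsilon$.

It remains to count resources. By (4), screening reads at most $n/2$ points. The later rounds read at most $2^T(2J+16)\le n/2$. Every retained set has $\sum_k\mu_kq_B(c_k)\ge\mu_0/4$, so Lemma 1 gives $|\mathcal N'|\le4\Lambda^2/\mu_0$. Each kernel has at most $2^{L+h}$ monomials, and each interpolation has at most $K(d+1)$ unknowns. All these quantities are polynomial in $n$ and $d$. ∎

## B. Proofs of Theorems 2 and 3

For a distribution $G$ on unit vectors, let $P_G=G*N(0,\sigma^2I)$. Put $\beta=3/\sigma^2$ and

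$$\psi(x)=\bigoplus_{j\ge0}\sqrt{\beta^j/j!}\;x^{\otimes j},\qquad\text{so that}\quad\langle\psi(x),\psi(x')\rangle=e^{\beta x^\top x'}.$$

**Lemma 6.** $\mathrm{KL}(P_G\|P_{G_0})\le e^{\beta/2}\left\|\int\psi\,d(G-G_0)\right\|^2$.

*Proof.* Let $f$ and $f_0$ be the densities with respect to $N(0,\sigma^2I)$, and take norms under that measure. Bounding KL by $\chi^2$ and applying Cauchy–Schwarz gives

$$\mathrm{KL}\le\|f-f_0\|_4^2\,\|1/f_0\|_2.$$

If $\bar c$ is the mean of $G_0$, Jensen's inequality gives $f_0(x)\ge\exp((\bar c^\top x-1/2)/\sigma^2)$. Hence $\|1/f_0\|_2\le e^{\beta/2}$.

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ (Nelson, 1973). It maps

$$\int\exp\big((\sqrt3\,c^\top x-3/2)/\sigma^2\big)\,d(G-G_0)(c)$$

to $f-f_0$. The displayed function has $L^2$ norm $\|\int\psi\,d(G-G_0)\|$. ∎

We also use the two-point bound. If two center sets are more than $2\epsilon$ apart in $\Delta$, then Pinsker's inequality gives $n^*(\epsilon)\ge2/(9\,\mathrm{KL})$.

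### Proof of Theorem 2

We move one center and hide the change by moving all the others slightly. Here $\beta=o(\ln K)$. Set

$$R=\left(\frac{\ln K}{1+\beta}\right)^{1/4},\qquad\ell=\lceil\ln K/\ln R\rceil.$$

Then $R\to\infty$, while $\ell$ and $R^2\beta$ are both $o(\ln K)$.

**The base mixture.** Divide $\{2,\dots,K\}$ into $\ell$ groups of sizes $N_j\ge K/(2\ell)$. For $k$ in group $j$, put

$$t_k=u_j:=\frac{j\rho}{4\ell},\qquad c_k=t_ke_1+\sqrt{1-t_k^2}\,e_k.$$

The first center is chosen and moved as follows.

- **Part (a).** Move $c_1$ from $-e_1$ to $e_1$. Put $v=e_1$, $\theta=1$ and $\mathcal Lp=\int_{-1}^1p(t)\,dt$.
- **Part (b).** Let $v$ be an $(s-2)$-sparse unit vector on the coordinates above $K$, and put $\theta=10\epsilon$. Move $c_1$ from $e_1$ to $e_1\cos\theta+v\sin\theta$. Put $\mathcal Lp=\theta p(1)$.

Along a unit-speed great circle, $\|\psi'\|^2=\beta e^\beta$ and $\|\psi''\|^2=(3\beta^2+\beta)e^\beta$. Both are at most $K^{o(1)}$.

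Let $\Theta(t)=\sum_i\Theta_it^i$ be the derivative of $\psi$ at $te_1$ in the direction $v$. The move changes $\psi(c_1)$ by $\mathcal L\Theta$. This is exact in (a), and has error at most $\theta^2K^{o(1)}$ in (b). Since $\|\Theta_i\|^2\le(i+1)\beta^{i+1}/i!$, Cauchy–Schwarz gives

$$\sum_{i\ge\ell}\|\Theta_i\|\le R^{-\ell}\Big(\sum_i\frac{i+1}{2^i}\Big)^{1/2}\Big(\beta\sum_i\frac{(2R^2\beta)^i}{i!}\Big)^{1/2}\le K^{-1+o(1)}.\tag{8}$$

**The compensating moves.** Let $w_j$ be the value of $\mathcal L$ on the $j$-th Lagrange basis polynomial for the nodes $u_1,\dots,u_\ell$. Then $\mathcal Lp=\sum_jw_jp(u_j)$ whenever $\deg p<\ell$, and

$$\sum_j|w_j|\le2\theta\sum_j\frac{(8\ell/\rho)^{\ell-1}}{(j-1)!(\ell-j)!}\le\theta(44/\rho)^\ell=\theta K^{o(1)}.$$

For $k$ in group $j$, put $\eta_k=-w_j/N_j$, so that $|\eta_k|\le\theta K^{-1+o(1)}$. Move $c_k$ for unit time along the great circle with initial velocity $\eta_k\zeta_k$, where

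$$\zeta_k=e_1-t_k(1-t_k^2)^{-1/2}e_k\ \text{ in (a)},\qquad \zeta_k=v\ \text{ in (b)}.$$

Let $G_0$ and $G$ be the uniform distributions on the centers before and after all moves. Both belong to the required class for large $K$. The initial inner products have magnitude at most $\rho/4$, and every move except the sign change in (a) has length $o(1)$. The centers are 2-sparse in (a). In (b) they are $s$-sparse and have head size 2.

**The divergence.** The derivative of $\psi$ at $c_k$ in the direction $\zeta_k$ is $\Theta(t_k)+Y_k$, where $Y_k$ collects the tensor entries with some index equal to $k$. The nonzero entries of $Y_k$ have no other index from $\{2,\dots,K\}$. The $Y_k$ are therefore mutually orthogonal, and each has norm at most $K^{o(1)}$. Hence

$$K\int\psi\,d(G-G_0)=\Big(\mathcal L\Theta-\sum_jw_j\Theta(u_j)\Big)+\sum_k\eta_kY_k+\text{remainder}.$$

We bound the three terms.

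- In the first, all powers of $t$ below $\ell$ cancel. By (8), its norm is at most $\theta K^{-1+o(1)}$.
- By orthogonality, the second has norm at most $\theta K^{-1/2+o(1)}$.
- The Taylor remainder has norm at most $K^{o(1)}\sum_k\eta_k^2$, plus $\theta^2K^{o(1)}$ in (b), where $\theta\le K^{-1/2}$.

Lemma 6 now gives

$$\mathrm{KL}(P_G\|P_{G_0})\le\theta^2K^{-3+o(1)}.\tag{9}$$

In (a), $e_1$ is more than 1 away from every center of $G_0$. The two-point bound proves the claim.

In (b), we use the sparse Varshamov–Gilbert bound (Rigollet & Hütter, 2023). For $1\le p\le D/8$, there are $M$ binary vectors of length $D$ and weight $p$, with pairwise Hamming distances at least $p/2$ and $\ln M\ge(p/8)\ln(1+D/(2p))$. Take $p=s-2$ and $D=d-K$, and normalize. This gives $M$ choices of $v$, pairwise at least $1/\sqrt2$ apart, with $\ln M\ge cs\ln d$.

The resulting center sets are at least $\sin\theta/\sqrt2>2\epsilon$ apart. All satisfy (9) with the same $G_0$. Fano's inequality gives

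$$n^*(\epsilon)\,\theta^2K^{-3+o(1)}\ge\tfrac23\ln M-\ln2,$$

which proves (b). ∎

### Proof of Theorem 3

Let $p=\lfloor\rho^2\ell/4\rfloor$, and draw a uniform binary matrix with $p+1$ rows and $\ell$ columns. Consider two bad events, with arithmetic modulo 2.

- Some nontrivial combination of rows has weight below $(1-\rho)\ell/2$. This has probability at most $2^{p+1}e^{-\rho^2\ell/2}$.
- Some nonzero vector of weight at most $\gamma\ell$ is orthogonal to the first $p$ rows. This has probability at most $(e/\gamma)^{\gamma\ell}2^{-p}$.

For a small constant $\gamma=\gamma(\rho)$ and $\ell\ge C$, some matrix avoids both events.

Take the span of its first $p$ rows, and the translate of that span by the last row. Map bits to $\pm1/\sqrt\ell$. This gives two disjoint sets of $2^p\le K$ unit vectors, each $\ell$-sparse. Any two distinct vectors in their union have inner product at most $\rho$. Under the uniform distribution on either set, any $\lfloor\gamma\ell\rfloor$ coordinates are independent and symmetric. The two distributions therefore have equal moments through degree $\lfloor\gamma\ell\rfloor$.

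Complete both sets to $K$ centers by adding the same standard basis vectors on other coordinates. The two center sets are at least $\delta$ apart in $\Delta$. Since $\beta/\ell=3/(\sigma^2\ell)$, Lemma 6 gives, for $\sigma^2\ell\ge C$,

$$\mathrm{KL}\le4e^{\beta/2}\sum_{j>\gamma\ell}\frac{\beta^j}{j!}\le4e^{\beta/2}\left(\frac{e\beta}{\gamma\ell}\right)^{\gamma\ell}\le(\sigma^2\ell)^{-\gamma\ell/2}.$$

The two-point bound completes the proof. ∎
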